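# EFFICIENCY OF LIPSCHITZ-BASED KERNEL ESTIMATORS AT SUPERSMOOTH DENSITIES: OPTIMAL SEEDS AND THE RIEMANN HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*The density derivative estimators of Mynbaev, Martins-Filho, and Aipenova (2016) use kernels of order $2k$ generated from one seed kernel. We ask how efficient they can be when the seed is fixed and both $k$ and the bandwidth are chosen optimally. For supersmooth densities, including all finite normal mixtures, we compute their asymptotic efficiency in integrated mean-squared error relative to the best kernel estimator. Seeds may be signed, but they must satisfy mild regularity conditions and must not generate a flat-top kernel at finite $k$. The efficiency is positive exactly when the seed has compact support. For every derivative of order $m\ge1$ we find the best seed, which is unique up to scale. For $m=1$ its efficiency is $8\pi^2/(81\zeta(3)^2)\approx0.675$. For the density itself, the supremum of the efficiency exceeds $1-4\cdot10^{-12}$, and it equals one if and only if the Riemann hypothesis holds. For nonnegative compactly supported seeds we also find the exact loss when $k$ grows only like $\log n$.*

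**Keywords:** Density derivative estimation; seed kernel; flat-top kernel; Nyman–Beurling criterion

**AMS-MS classifications:** 62G07; 62G20; 11M26

**JEL classifications:** C14

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent draws from a density $f$ on $\mathbb R$, and that $K$ is an even function with integral one. From this *seed*, Mynbaev and Martins-Filho (2010) generate the kernels

$$M_k(x)=2\sum_{s=1}^k\frac{\lambda_{k,s}}{s}K\Big(\frac xs\Big),\qquad \lambda_{k,s}=\frac{(-1)^{s+1}(k!)^2}{(k+s)!\,(k-s)!}. \tag{1}$$

Mynbaev, Martins-Filho, and Aipenova (2016) estimate the derivative $f^{(m)}$, $m\ge0$, by

$$\hat f_k^{(m)}(x)=\frac1{nh^{m+1}}\sum_{j=1}^nM_k^{(m)}\Big(\frac{x-X_j}h\Big).$$

The bias is an average of differences of $f^{(m)}$ of order $2k$, and is therefore controlled by a Lipschitz condition. Their theory keeps $k$ fixed. They compare seeds by simulation on normal mixtures and leave the selection of $k$ open.

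For densities as smooth as these, a fixed $k$ does not give the best rate. The benchmark is the optimal kernel of Watson and Leadbetter (1963), whose risk is matched asymptotically by the sinc kernel (Davis, 1977). Flat-top kernels, whose Fourier transforms equal one near the origin, attain the same rate (Devroye, 1992; Politis & Romano, 1999; Chacón, Montanero, & Nogales, 2007). The choice of order in other families has been studied by Hall and Marron (1988), Marron and Wand (1992), and Hansen (2005). The Gaussian-based and polynomial families approach the sinc kernel after rescaling. We know of no corresponding analysis of (1), whose limit turns out to depend on the seed.

We therefore ask: *how close can one seed bring these estimators to the Watson–Leadbetter risk, and which seed is best?* We consider supersmooth densities (Assumption 2) and regular seeds that do not give a flat top at finite $k$ (Assumption 1). In this setting we obtain the efficiency of every seed and its supremum for every $m$. For $m\ge1$ the supremum is less than one and is attained by an explicit probability density. For $m=0$, with signed seeds allowed, it equals

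$$\Pi=\prod_{\zeta(\rho)=0,\ \operatorname{Re}\rho>1/2}\Big|\frac{1-\rho}{\rho}\Big|^2, \tag{2}$$

where $\zeta$ is the Riemann zeta function and zeros are counted with multiplicity. Every factor is less than one, so $\Pi=1$ exactly when the Riemann hypothesis holds.

Several of our tools come from other fields. The operators behind (1) appear in approximation theory (Foucart, Kryakin, & Shadrin, 2009). The weights $\lambda_{k,s}$ are known to sum the alternating zeta series (Biane, Pitman, & Yor, 2001). Eq. (5) below is a version of the co-Poisson formula of Duffin and Weinberger (1991); see also Burnol (2007). The product in (2) comes from Balazard, Saias, and Yor (1999). Burnol (2001) identified it as the squared norm of a projection in the Nyman–Beurling criterion (Beurling, 1955), and the Hardy space step in Theorem 6 follows his argument. Other variants of that criterion are given by Báez-Duarte (2005) and Darses and Hillion (2018). Our contribution is the efficiency theory for (1) and the solution of the extremal problems it produces.

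Section 2 identifies the limit of $M_k$. Section 3 derives the efficiency and treats the choice of $k$ and of the seed. Section 4 evaluates familiar seeds, and Section 5 concludes. Proofs are in the appendix.

## 2. THE KERNELS $M_k$ AND THEIR LIMIT

Fix an integer $m\ge0$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$ and $W_2^m$ for the Sobolev space on $\mathbb R$, with $W_2^0=L_2$. Put $\psi_k(\xi)=\int e^{i\xi x}M_k(x)dx$ and $V_k=\|M_k^{(m)}\|^2$. By the binomial theorem,

$$1-\psi_k(\xi)=\int K(t)P_k(t\xi)\,dt,\qquad P_k(u)=1-2\sum_{s=1}^k\lambda_{k,s}\cos su=\frac{(2\sin(u/2))^{2k}}{\binom{2k}k}. \tag{3}$$

Since $\binom{2k}{k}\le 4^k\le(2k+1)\binom{2k}k$,

$$\sin^{2k}(u/2)\le P_k(u)\le(2k+1)\sin^{2k}(u/2). \tag{4}$$

**Assumption 1.** *(a) $K$ is real and even, $\int K=1$, and $\int|K(t)|(1+|t|)dt<\infty$; (b) $K\in W_2^m$, and $K(t)$ and $tK(t)$ have bounded variation on $\mathbb R$; (c) for no finite $k$ is $\psi_k$ identically one near the origin.*

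Part (c) holds for every nonnegative seed, by (3). It also holds for every seed with compact support or exponentially decaying tails, because $\psi_k$ is then real analytic and vanishes at infinity.¹

Let $a\in(0,\infty]$ be the smallest number such that $K=0$ almost everywhere outside $[-a,a]$.

**Theorem 1.** *Under Assumption 1, $M_k$ converges in $W_2^m$ to*
$$M_\infty(x)=2\sum_{s=1}^\infty\frac{(-1)^{s+1}}sK\Big(\frac xs\Big),$$
*and $V_k\to V_\infty=\|M_\infty^{(m)}\|^2\in(0,\infty)$. The Fourier transform $\psi_\infty$ of $M_\infty$ satisfies*

$$1-\psi_\infty(\pi/y)=4y\sum_{l=1,3,5,\dots}K(ly)\quad\text{for almost every }y>0. \tag{5}$$

*For $v>0$, we have $\psi_\infty=1$ almost everywhere on $(0,v)$ if and only if $v\le\pi/a$.*

Thus the variance constant stays bounded as the order grows, and the limit has a flat top exactly when the seed has compact support.

## 3. ASYMPTOTIC EFFICIENCY OF $\hat f_k^{(m)}$

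### 3.1. Integrated Mean-Squared Error and the Choice of $k$

Let $p$ be the squared modulus of the characteristic function of $f$. For nonrandom $k$ and $h$, Plancherel's theorem gives the integrated mean-squared error (IMSE)

$$R_n(k,h)=\frac1\pi\int_0^\infty\xi^{2m}\Big[p(\xi)\big(1-\psi_k(h\xi)\big)^2+\frac{1-p(\xi)}n\psi_k(h\xi)^2\Big]d\xi. \tag{6}$$

We call the two parts of (6) the bias term and the variance term. Minimizing the integrand at each frequency gives the Watson–Leadbetter risk

$$R_n^*=\frac1\pi\int_0^\infty\xi^{2m}\frac{p(\xi)(1-p(\xi))}{1+(n-1)p(\xi)}\,d\xi .$$

This is the least IMSE of any estimator $n^{-1}\sum_jL(x-X_j)$ with nonrandom $L\in L_2$, even when $L$ depends on $n$ and $f$.

**Assumption 2.** *There are $\gamma,r>0$ such that (a) $\limsup_{\xi\to\infty}\xi^{-r}\log p(\xi)\le-\gamma$; (b) $T^{-r}\log p(Tu)\to-\gamma u^r$ in Lebesgue measure on $0<u<1$ as $T\to\infty$.*

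The assumption allows $p$ to have zeros. It holds for the Cauchy and other stable densities and, by Lemma 1, for every finite normal mixture.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}\frac{R_n^*}{\inf_{k\ge1,\,h>0}R_n(k,h)}=e_m(K):=\frac{\pi^{2m}}{(2m+1)\,a^{2m+1}\,V_\infty}, \tag{7}$$

*where $e_m(K)=0$ if $a=\infty$. If $a<\infty$, then $R_n^*/\inf_hR_n(k_n,h)\to e_m(K)$ for every sequence with $k_n/\log n\to\infty$.*

We call $e_m(K)$ the efficiency of the seed. It depends neither on $f$ nor on the scale of $K$. For a compactly supported seed, a rule such as $k_n=\lceil\log^2n\rceil$ is asymptotically optimal at all the densities considered, provided the bandwidth is chosen optimally. The next result gives the cost of slower growth.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $K\ge0$ and $a<\infty$. If $k_n/\log n\to c\in[0,\infty)$, then*
$$\frac{R_n^*}{\inf_hR_n(k_n,h)}\to\theta_r(c)^{2m+1}e_m(K),$$
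*where $\theta_r(0)=0$ and, for $c>0$,*
$$\theta_r(c)=\min_{0<u\le1}\frac2{\pi u}\arcsin\exp\Big(-\frac{1-u^r}{4c}\Big)\in(0,1).$$
*For such seeds, a sequence $k_n$ attains $e_m(K)$ if and only if $k_n/\log n\to\infty$.*

Two of the seeds simulated by Mynbaev et al. (2016) are proportional to $\exp(-bt^q)$: the Gaussian, with $q=2$, and their concentrated seed, with $q=8$. Their efficiency is zero, and we can say exactly how much they lose.

**Theorem 4.** *Let Assumption 2 hold, and let $K$ be the density proportional to $\exp(-bt^q)$, with $b>0$ and $q$ a positive even integer. Then*
$$\inf_{k,h}R_n(k,h)\sim\frac{V_\infty}{n\bar h_n^{2m+1}},\qquad \frac1{\bar h_n}=\frac1\pi\Big(\frac{q\log n}{(q+r)\gamma}\Big)^{1/r}\Big(\frac{r\log n}{2(q+r)b}\Big)^{1/q}.$$

This exceeds $R_n^*$ by a factor of order $(\log n)^{(2m+1)/q}$. For a normal density and $m=0$, the Gaussian seed gives the rate $n^{-1}\log n$, whereas a compactly supported seed gives $n^{-1}\sqrt{\log n}$.

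### 3.2. The Best Seed for a Derivative

Let $\eta(z)=\sum_{s\ge1}(-1)^{s+1}s^{-z}=(1-2^{1-z})\zeta(z)$. For $\operatorname{Re}z>1$, its reciprocal is the absolutely convergent series $\sum_s\beta(s)s^{-z}$, where
$$\beta(l)=\mu(l),\qquad\beta(2^jl)=2^{j-1}\mu(l)\qquad(l\text{ odd},\ j\ge1)$$
and $\mu$ is the Möbius function. Define the densities
$$E_m(x)=\frac{(2m+1)!!}{2^{m+1}m!}(1-x^2)^m\,1\{|x|\le1\}.$$
In particular, $E_0$, $E_1$ and $E_2$ are the uniform, Epanechnikov and biweight kernels.

**Theorem 5.** *Let $m\ge1$. Every seed satisfying Assumption 1 has*

$$e_m(K)\le\frac{\pi^{2m}}{2\,[(2m+1)!!\;\eta(2m+1)]^2}<1. \tag{8}$$

*The bound is attained if and only if $K$ is a rescaling of*
$$K_m^*(x)=\eta(2m+1)\sum_{s=1}^\infty\frac{\beta(s)}{s^{2m}}E_m(sx).$$
*The function $K_m^*$ is a probability density on $[-1,1]$ and satisfies Assumption 1.*

At each $x\ne0$ the series has finitely many nonzero terms. For $m=1$ the bound is $8\pi^2/(81\zeta(3)^2)$.

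### 3.3. The Best Efficiency for the Density

Setting $m=0$ in (8) would give $1/(2\log^22)\approx1.04$, which cannot be an efficiency. The construction of $K_m^*$ requires dividing by $\eta$ on $\operatorname{Re}z\ge m+1/2$, and for $m=0$ this half-plane contains zeros of $\eta$. The zeros on $\operatorname{Re}z=1$ turn out to reduce the constant to exactly one. Any zero of $\zeta$ to the right of the critical line reduces it further.

**Theorem 6.** *Let $m=0$, and let $K$ range over the seeds, possibly signed, that satisfy Assumption 1.*

*(a) We have $\sup_Ke_0(K)=\Pi$, and the supremum over infinitely differentiable compactly supported seeds is the same. In particular, $\sup_Ke_0(K)=1$ if and only if the Riemann hypothesis holds.*

*(b) Let $V_k^{\min}$ be the infimum of $\|M_k\|^2$ over the seeds that vanish outside $[-1,1]$. Then $V_k^{\min}\to1/\Pi$ as $k\to\infty$.*

*(c) Unconditionally, $\Pi>1-4\cdot10^{-12}$.*

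By Theorem 2, the Riemann hypothesis is therefore equivalent to the following statement about estimating the standard normal density. For every $\varepsilon>0$ there is a smooth compactly supported seed such that $\inf_{k,h}R_n(k,h)\le(1+\varepsilon)R_n^*$ for all large $n$. Part (b) expresses the same equivalence through the variance constants of the finite-order kernels alone.

## 4. EFFICIENCIES OF FAMILIAR SEEDS

Let $K=E_j$ with $m\le j\le2$. For $0<x\le1$, direct integration gives
$$\int K^{(m)}(t)K^{(m)}(xt)\,dt=x^m(d_0+d_1x^2+d_2x^4)$$
with rational $d_i$. Expand $\|M_\infty^{(m)}\|^2$ and group the terms by their larger index $N$. The sum $N^i+2\sum_{1\le s<N}(-1)^{s+N}s^i$ equals $(-1)^{N+1}$, $N$ and $2N^3-N$ for $i=0,2,4$, respectively. Hence
$$V_\infty=4\big[d_0\,\eta(2m+1)+(d_1+2d_2)\,\zeta(2m+2)-d_2\,\zeta(2m+4)\big].$$
For $m=0$ this is $2\log2$ for the uniform seed and $3\log2-\pi^2/10$ for the Epanechnikov seed. Table 1 lists the resulting efficiencies.

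**Table 1.** Efficiency $e_m(K)$. A dash means that $K\notin W_2^m$.

| Seed | $m=0$ | $m=1$ | $m=2$ |
|---|---|---|---|
| Gaussian, Student $t_5$, concentrated | 0 | 0 | 0 |
| Uniform | 0.721 | – | – |
| Epanechnikov | 0.915 | 0.608 | – |
| Biweight | 0.812 | 0.501 | 0.223 |
| Supremum over seeds | $\Pi$ | 0.675 | 0.229 |

These limits do not conflict with the good performance of the Gaussian seed in the simulations of Mynbaev et al. (2016). Those use $n\le600$, $k\le8$, and a bandwidth derived for fixed $k$.

## 5. CONCLUSION

Under Assumptions 1 and 2, the estimators attain the rate of the best kernel estimator exactly when the seed has compact support. It then suffices to let $k$ grow faster than $\log n$. For derivatives, every fixed seed loses a constant factor, which $K_m^*$ minimizes. For the density, the unavoidable loss is negligible in size, and it vanishes exactly when the Riemann hypothesis holds. Our bandwidths depend on $f$, and we have not studied their estimation. We have also not determined the supremum of $e_0$ over nonnegative seeds.

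## NOTES

1. Some restriction of this kind is needed. If the seed could itself be flat-top, or could change with $n$, one would take $k=1$ and a seed close to the sinc kernel. Construction (1) would then play no role.

## REFERENCES

Báez-Duarte, L. (2005). A general strong Nyman–Beurling criterion for the Riemann hypothesis. arXiv:math/0505453.

Balazard, M., Saias, E., & Yor, M. (1999). Notes sur la fonction ζ de Riemann, 2. *Advances in Mathematics, 143*, 284–287.

Beurling, A. (1955). A closure problem related to the Riemann zeta-function. *Proceedings of the National Academy of Sciences, 41*, 312–314.

Biane, P., Pitman, J., & Yor, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bulletin of the American Mathematical Society, 38*, 435–465.

Burnol, J.-F. (2001). A note on Nyman's equivalent formulation of the Riemann hypothesis. arXiv:math/9910055v2.

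Burnol, J.-F. (2007). Entrelacement de co-Poisson. *Annales de l'Institut Fourier, 57*, 525–602.

Chacón, J. E., Montanero, J., & Nogales, A. G. (2007). A note on kernel density estimation at a parametric rate. *Journal of Nonparametric Statistics, 19*, 13–21.

Darses, S., & Hillion, E. (2018). On probabilistic generalizations of the Nyman–Beurling criterion for the zeta function. arXiv:1805.06733.

Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Annals of Statistics, 5*, 530–535.

Devroye, L. (1992). A note on the usefulness of superkernels in density estimation. *Annals of Statistics, 20*, 2037–2056.

Duffin, R. J., & Weinberger, H. F. (1991). Dualizing the Poisson summation formula. *Proceedings of the National Academy of Sciences, 88*, 7348–7350.

Foucart, S., Kryakin, Y., & Shadrin, A. (2009). On the exact constant in the Jackson–Stechkin inequality for the uniform metric. *Constructive Approximation, 29*, 157–179.

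Hall, P., & Marron, J. S. (1988). Choice of kernel order in density estimation. *Annals of Statistics, 16*, 161–173.

Hansen, B. E. (2005). Exact mean integrated squared error of higher order kernel estimators. *Econometric Theory, 21*, 1031–1057.

Hoffman, K. (1962). *Banach spaces of analytic functions*. Englewood Cliffs, NJ: Prentice-Hall.

Marron, J. S., & Wand, M. P. (1992). Exact mean integrated squared error. *Annals of Statistics, 20*, 712–736.

Müller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. *Annals of Statistics, 12*, 766–774.

Mynbaev, K., & Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics, 22*, 219–235.

Mynbaev, K., Martins-Filho, C., & Aipenova, A. (2016). A class of nonparametric density derivative estimators based on global Lipschitz conditions. *Advances in Econometrics, 36*, 591–615.

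Platt, D., & Trudgian, T. (2021). The Riemann hypothesis is true up to $3\cdot10^{12}$. *Bulletin of the London Mathematical Society, 53*, 792–797.

Politis, D. N., & Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis, 68*, 1–25.

Rosser, J. B. (1941). Explicit bounds for some functions of prime numbers. *American Journal of Mathematics, 63*, 211–232.

Watson, G. S., & Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics, 34*, 480–491.

## APPENDIX A: LEMMAS AND PROOFS

The letter $C$ denotes positive constants that may change from line to line. Lemmas 2–4 are stated under Assumptions 1 and 2. They use Theorem 1, whose proof does not depend on them. Put
$$T_n=(\gamma^{-1}\log n)^{1/r},\qquad p_n(u)=p(T_nu).$$
The bias term of $R_n(k_n,h_n)$ equals $T_n^{2m+1}J_n/(\pi n)$, where
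$$J_n=\int_0^\infty u^{2m}\,np_n(u)\,\big(1-\psi_{k_n}(h_nT_nu)\big)^2du .$$
Assumption 2(a) gives, for every $\delta\in(0,1)$,

$$np_n(u)\le C_\delta\, n^{1-(1-\delta)u^r}\quad\text{for all }u\ge0. \tag{A.1}$$

Assumption 2(b) gives

$$np_n(u)=n^{1-u^r+o(1)},\quad\text{where }o(1)\to0\text{ in measure on }(0,1). \tag{A.2}$$

**Lemma 1.** *A finite normal mixture satisfies Assumption 2 with $r=2$ and $\gamma$ equal to its smallest component variance.*

*Proof.* We have $p(\xi)=e^{-\gamma\xi^2}|Q(\xi)+o(1)|^2$, where $Q(\xi)=\sum_jw_je^{ix_j\xi}$ has positive weights and distinct $x_j$. This gives part (a).

Consider the measure of $\{\xi\in[0,1]:|\sum_jw_je^{i\alpha_j}e^{ix_j\xi}|\le\varepsilon\}$. It is upper semicontinuous in the phases $\alpha_j$. It decreases to zero as $\varepsilon\downarrow0$, because each such sum is analytic and not identically zero. By Dini's theorem the convergence is uniform in the phases. Every translate of $Q$ has this form, so the proportion of $[0,T]$ on which $|Q|\le\varepsilon$ tends to zero with $\varepsilon$, uniformly in $T\ge1$. This gives part (b). ∎

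**Lemma 2.** *(a) $R_n^*\sim T_n^{2m+1}/((2m+1)\pi n)$. (b) If $h_n\to0$ and $k_n\to k$ in $\mathbb N\cup\{\infty\}$, the variance term of $R_n(k_n,h_n)$ is asymptotic to $V_k/(nh_n^{2m+1})$.*

*Proof.* (a) We have
$$\frac{\pi nR_n^*}{T_n^{2m+1}}=\int_0^\infty u^{2m}\frac{np_n(1-p_n)}{np_n+1-p_n}\,du .$$
The fraction in the integrand is at most $\min(1,np_n)$. By (A.2) it tends to one in measure on $(0,1)$. By (A.1) the integral over $u>1+\varepsilon$ tends to zero for every $\varepsilon>0$. The limit is therefore $1/(2m+1)$.

(b) The variance term is
$$\frac1{\pi nh_n^{2m+1}}\int_0^\infty\xi^{2m}\psi_{k_n}(\xi)^2\big(1-p(\xi/h_n)\big)d\xi .$$
By Theorem 1, $\xi^{2m}\psi_{k_n}^2\to\xi^{2m}\psi_k^2$ in $L_1$, and $p(\xi/h_n)\to0$ boundedly. Hence the integral tends to $\pi V_k$. This is positive by Theorem 1 if $k=\infty$, and because $\psi_k(0)=1$ otherwise. ∎

**Lemma 3.** *Suppose that, along a subsequence, $R_n(k_n,h_n)=O(R_n^*)$, $k_n\to k\in\mathbb N\cup\{\infty\}$, and $v_n=h_nT_n\to v\in[0,\infty]$. Then $k=\infty$, $a<\infty$, $0<v\le\pi/a$, and along that subsequence*
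$$\limsup\frac{R_n^*}{R_n(k_n,h_n)}\le\Big(\frac{av}\pi\Big)^{2m+1}e_m(K).$$

*Proof.* By Lemma 2(a), $J_n$ is bounded. Since $np_n\to\infty$ in measure on $(0,1)$, it follows that $\psi_{k_n}(v_nu)\to1$ in measure there. On the other hand,
$$\int_0^\infty\psi_{k_n}(v_nu)^2du=\frac{\pi\|M_{k_n}\|^2}{v_n}\le\frac C{v_n}.$$
Thus $v<\infty$ and $h_n\to0$. Keeping only the variance term and using Lemma 2, we get
$$\limsup\frac{R_n^*}{R_n(k_n,h_n)}\le\frac{v^{2m+1}}{(2m+1)\pi V_k}.$$
The left side is positive, so $v>0$.

Now $\psi_{k_n}\to1$ in measure on $(0,v)$, and so $\psi_k=1$ almost everywhere there. Assumption 1(c) forces $k=\infty$. Theorem 1 then gives $v\le\pi/a$, and the last display is the asserted bound. ∎

**Lemma 4.** *Let $a<\infty$, $0<\theta<1$ and $0<c<\infty$. Suppose that*
$$g_{c,\theta}(u):=1-u^r+4c\log\sin(\pi\theta u/2)<0\quad\text{for }0<u\le1.$$
*If $k_n\ge c\log n$ for large $n$ and $h_n=\pi\theta/(aT_n)$, then $R_n^*/R_n(k_n,h_n)\to\theta^{2m+1}e_m(K)$.*

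*Proof.* By Lemma 2 it suffices to show that $J_n\to0$. The function $g_{c,\theta}$ is continuous and tends to $-\infty$ at zero. We can therefore choose $\varepsilon,\delta>0$ and $c'\in(0,c)$ such that $\theta(1+\varepsilon)<1$ and $g_{c',\theta}\le-2\delta$ on $(0,1+\varepsilon]$.

On that interval, $\sigma(u)=\sin(\pi\theta u/2)$ is bounded away from one. Hence (3) and (4) give
$$|1-\psi_{k_n}(\pi\theta u/a)|\le C(2k_n+1)\sigma(u)^{2k_n}\le C\sigma(u)^{2k_nc'/c}\le C\sigma(u)^{2c'\log n}.$$
By (A.1), the integrand of $J_n$ is at most $Cn^{g_{c',\theta}(u)+\delta}\le Cn^{-\delta}$ there.

For $u>1+\varepsilon$, use $(1-\psi)^2\le2+2\psi^2$. This part of $J_n$ is at most
$$2\int_{1+\varepsilon}^\infty u^{2m}np_n(u)\,du+CV_{k_n}\sup_{u>1+\varepsilon}np_n(u),$$
which tends to zero by (A.1). ∎

**Proof of Theorem 1.** Let $\Sigma_N$ be the $N$th partial sum of the series for $M_\infty$. The partial sums of an alternating series $\sum(-1)^{s+1}y_s$ are bounded by $\sup|y_s|+\sum|y_s-y_{s+1}|$. They converge if this bound is finite and $y_s\to0$. Apply this to
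$$y_s=s^{-1}K(x/s)=x^{-1}\,(x/s)K(x/s).$$
The bounded variation of $K(t)$ and of $tK(t)$ gives pointwise convergence and $|\Sigma_N(x)|\le C\min(1,|x|^{-1})$. Thus $\Sigma_N\to M_\infty$ in $L_2$. For $m\ge1$, the $m$th derivative of the $s$th term has norm $2s^{-m-1/2}\|K^{(m)}\|$, which is summable. So convergence holds in $W_2^m$.

Put $w_{k,s}=|\lambda_{k,s}|=\prod_{j=1}^s\frac{k-j+1}{k+j}$, with $w_{k,s}=0$ for $s>k$. These numbers decrease in $s$ and tend to one as $k\to\infty$. Summation by parts gives

$$M_k=\sum_{N\ge1}(w_{k,N}-w_{k,N+1})\Sigma_N. \tag{A.3}$$

The coefficients are nonnegative, each tends to zero, and their sum tends to one. Hence $M_k\to M_\infty$ in $W_2^m$.

To prove (5), let $g$ be continuous with compact support in $(0,\infty)$, and set
$$G(w)=\int g(y)K(yw)\,dy=\frac1w\int g(t/w)K(t)\,dt .$$
This function is continuous for $w>0$. It satisfies $|G(w)|\le C/(1+w^2)$, because $K$ is bounded and $tK(t)$ is integrable. By (3),
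$$\int g(y)\frac{1-\psi_k(\pi/y)}{2y}\,dy=\int_0^\infty G(w)P_k(\pi w)\,dw .$$
On each interval $[2j,2j+2]$, the nonnegative function $P_k(\pi w)$ has integral two. By (4), it concentrates at the midpoint as $k\to\infty$. The right side therefore tends to $2\sum_{l\text{ odd}}G(l)$. Since $\psi_k\to\psi_\infty$ in $L_2$, this proves (5).

Next observe that

$$\int_0^\infty y\sum_{j,l\ge1}|K(jly)|\,dy=\zeta(2)^2\int_0^\infty t|K(t)|\,dt<\infty. \tag{A.4}$$

In particular, the right side of (5) is integrable on $(0,\infty)$. So $\psi_\infty$ is not the zero function, and $V_\infty>0$.

If $v\le\pi/a$, then (5) gives $\psi_\infty=1$ almost everywhere on $(0,v)$. Conversely, suppose that $\psi_\infty=1$ almost everywhere on $(0,v)$. Then $F(y)=\sum_{l\text{ odd}}K(ly)$ vanishes for almost every $y>\pi/v$. By (A.4), Möbius inversion is valid almost everywhere and gives $K(y)=\sum_{j\text{ odd}}\mu(j)F(jy)=0$ for almost every such $y$. Hence $a\le\pi/v$. ∎

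**Proof of Theorem 2.** Suppose that the upper limit of the ratio in (7) is positive. Choose $(k_n,h_n)$ whose risk is within a factor $1+1/n$ of the infimum. Pass to a subsequence on which the upper limit is attained and on which $k_n$ and $h_nT_n$ converge, possibly to infinity. Lemma 3 shows that $a<\infty$ and that the upper limit is at most $e_m(K)$. This also settles the case $a=\infty$.

Now let $a<\infty$ and $k_n/\log n\to\infty$. For each $\theta\in(0,1)$, the hypothesis of Lemma 4 holds when $c$ is large. Hence $\liminf R_n^*/\inf_hR_n(k_n,h)\ge\theta^{2m+1}e_m(K)$. Let $\theta\uparrow1$. ∎

**Proof of Theorem 3.** Let $c>0$. The function minimized in the definition of $\theta_r(c)$ is positive and tends to infinity at zero. It equals one at $u=1$, where its left derivative is $+\infty$. Thus $0<\theta_r(c)<1$.

If $0<\theta<\theta_r(c)$, then $g_{c,\theta}<0$ on $(0,1]$, and this remains true when $c$ is decreased slightly. Lemma 4 gives the lower bound $\theta_r(c)^{2m+1}e_m(K)$ for the lower limit. For $c=0$ this bound is trivial.

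For the upper bound, choose nearly optimal bandwidths and a subsequence as in the preceding proof. By Lemma 3 it suffices to show that $\theta=av/\pi\in(0,1]$ cannot exceed $\theta_r(c)$. Suppose that $\theta_r(c)<\theta'<\theta$. Then $g_{c,\theta'}\ge2\delta>0$ on some nondegenerate compact interval $I\subset(0,1)$.

Choose $a'\in(a\theta'/\theta,a)$. For large $n$, $u\in I$ and $a'\le|t|\le a$, we have $\pi\theta'u\le|t|v_nu\le\pi$. Since $K\ge0$, (3) and (4) give
$$1-\psi_{k_n}(v_nu)\ge\sin^{2k_n}(\pi\theta'u/2)\int_{|t|\ge a'}K(t)\,dt .$$
The last integral is positive by the definition of $a$. With (A.2), this gives $J_n\ge n^\delta$ for large $n$, whereas $J_n$ is bounded. This contradiction proves the limit.

The upper bound applies along any subsequence on which $k_n/\log n$ has a finite limit. Together with Theorem 2, this proves the last assertion. ∎

**Proof of Theorem 4.** By (3),
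$$1-\psi_k(\pi/y)=2y\int_0^\infty K(yw)P_k(\pi w)\,dw .$$
The function $P_k(\pi w)$ has integral one on each interval $[j-1,j]$, and $K$ decreases on $(0,\infty)$. Hence, for every $k$,

$$1-\psi_k(\pi/y)\ge2y\sum_{j\ge1}K(jy)\ge2\int_y^\infty K. \tag{A.5}$$

Similarly, (5) gives, for every $\delta\in(0,1)$,

$$0\le1-\psi_\infty(\pi/y)\le4yK(y)+2\int_y^\infty K\le C_\delta e^{-(1-\delta)by^q}. \tag{A.6}$$

Put
$$\kappa=\max_{0<u<1}u^q(1-u^r)=\frac r{q+r}\Big(\frac q{q+r}\Big)^{q/r},\qquad\Lambda_\theta(u)=u^r+\kappa(\theta u)^{-q}.$$
If $h=\theta\bar h_n$, $\xi=T_nu$ and $y=\pi/(h\xi)$, then $\gamma\xi^r+2by^q=\Lambda_\theta(u)\log n$.

For $\theta<1$ we have $\min_{u>0}\Lambda_\theta(u)>1$. By (A.1) and (A.6), for small $\delta$,
$$p(\xi)\big(1-\psi_\infty(h\xi)\big)^2\le Ce^{-\delta\gamma\xi^r}n^{-(1-2\delta)\Lambda_\theta(u)}\le Cn^{-1}e^{-\delta\gamma\xi^r}.$$
The bias term of $R_n(\infty,\theta\bar h_n)$ is therefore $O(1/n)$. By Theorem 1, $R_n(k,h)\to R_n(\infty,h)$ as $k\to\infty$. Applying Lemma 2(b) and letting $\theta\uparrow1$ gives the required upper bound.

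Now take nearly optimal $(k_n,h_n)$. Their risk is at most $n^{-1+o(1)}$. For $\theta>1$, we have $\Lambda_\theta\le1-2\delta$ on a nondegenerate compact interval in $(0,1)$, for some $\delta>0$. The right side of (A.5) decreases in $y$ and equals $e^{-(1+o(1))by^q}$ as $y\to\infty$. If $h_n\ge\theta\bar h_n$ along a subsequence, then (A.2) and (A.5) give $J_n\ge n^\delta$, which is impossible. Thus $h_n\le(1+o(1))\bar h_n$.

Suppose that $k_n=k$ along a subsequence. By (3), $1-\psi_k(\xi)\ge\xi^{2k}/C$ near zero. The risk is then at least
$$C^{-1}\big(h_n^{4k}+n^{-1}h_n^{-2m-1}\big)\ge C^{-1}n^{-4k/(4k+2m+1)},$$
which is also impossible. So $k_n\to\infty$, and Lemma 2(b) gives the matching lower bound. ∎

**Proof of Theorem 5.** We may assume that $a<\infty$ and rescale so that $a=1$. Let $\mathcal W$ be the Hilbert space of even functions $g\in W_2^m$ that vanish outside $[-1,1]$, with norm $\|g^{(m)}\|$. The map $g\mapsto s^{-2m}g(s\,\cdot)$ has norm $s^{-m-1/2}$ on $\mathcal W$. Since $m+1/2>1$, the series
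$$Sg=2\sum_{s\ge1}(-1)^{s+1}s^{-2m}g(s\,\cdot),\qquad S^{-1}g=\frac12\sum_{s\ge1}\beta(s)s^{-2m}g(s\,\cdot)$$
converge absolutely in operator norm. They are mutually inverse, because composing them forms the Dirichlet convolution of their coefficients.

The substitution $x=sjt$ gives
$$(sj)^{-m-1}\int K^{(m)}(x/s)K^{(m)}(x/j)\,dx=(sj)^{-m}\int K^{(m)}(jt)K^{(m)}(st)\,dt .$$
Multiplying by $4(-1)^{s+j}$ and summing, we obtain $V_\infty=\|(SK)^{(m)}\|^2$. Also, $\int SK=2\eta(2m+1)$.

What remains is a classical minimization (Müller, 1984). Put $A_m=(2m+1)!!\,(2m-1)!!/2$. On $(-1,1)$ we have $(-1)^mE_m^{(2m)}=A_m$. Integrating by parts $m$ times gives
$$\int g^{(m)}E_m^{(m)}=A_m\int g\quad\text{for all }g\in\mathcal W .$$
In particular, $\|E_m^{(m)}\|^2=A_m$. By the Cauchy–Schwarz inequality, $\|g^{(m)}\|^2\ge A_m(\int g)^2$, with equality exactly for multiples of $E_m$. Hence
$$V_\infty\ge4\eta(2m+1)^2A_m,$$
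with equality if and only if $SK=2\eta(2m+1)E_m$, that is, $K=K_m^*$. Substitution in (7) gives the bound in (8). It is less than one because $\eta(2m+1)\ge7/8$ and $\pi^m/(2m+1)!!\le\pi/3$.

Finally, we check that $K_m^*$ is an admissible seed. It belongs to $\mathcal W$, has integral one, and is positive on $(1/2,1)$. Since $E_m(lx)\le E_m(x)$,
$$F(x):=\sum_{l\text{ odd}}\frac{\mu(l)}{l^{2m}}E_m(lx)\ge\Big(2-\frac{\pi^2}8\Big)E_m(x)\ge0 .$$
Therefore
$$K_m^*=\eta(2m+1)\Big[F+\sum_{j\ge1}2^{j-1-2mj}F(2^j\,\cdot)\Big]\ge0 .$$
Being absolutely continuous and compactly supported, $K_m^*$ satisfies Assumption 1. ∎

**Proof of Theorem 6.** Let $H^2$ be the Hardy space of the half-plane $\operatorname{Re}z>1/2$, with
$$\|F\|_{H^2}^2=\frac1{2\pi}\int|F(\tfrac12+it)|^2dt .$$
We use three known facts. For the first two see Hoffman (1962, Chapters 7–8), and for the third see Burnol (2001, Section 2).

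1. The Mellin transform $\tilde g(z)=\int_0^\infty g(x)x^{z-1}dx$ is an isometry from $L_2(0,\infty)$ to $L_2$ of the line $\operatorname{Re}z=1/2$, with the norm above. It maps $L_2(0,1)$ onto $H^2$. In particular, $\|1/z\|_{H^2}=1$ and $|F(1)|\le\|F\|_{H^2}$.
2. If $\Omega\in H^2$ is outer, then the functions $\tau^z\Omega(z)$, $0<\tau\le1$, span a dense subspace of $H^2$ (the Beurling–Lax theorem).
3. We have $(z-1)\zeta(z)/z^2=B(z)\Omega_0(z)$, where $\Omega_0\in H^2$ is outer and $B$ is the Blaschke product of the zeros of $\zeta$ in $\operatorname{Re}z>1/2$, normalized by $B(1)=\Pi^{1/2}>0$.

Let $K$ be a seed that vanishes outside $[-1,1]$, and put $D_k(z)=2\sum_{s\le k}\lambda_{k,s}s^{-z}$. The summation argument in (A.3) shows that $D_k\to2\eta$ locally uniformly on $\operatorname{Re}z>0$. We have $\tilde M_k(z)=D_k(1-z)\tilde K(z)$, and $|D_k(1-z)|=|D_k(z)|$ on the critical line. Thus

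$$\|M_k\|^2=2\|D_k\tilde K\|_{H^2}^2,\qquad V_\infty=\frac4\pi\int\big|\eta(\tfrac12+it)\tilde K(\tfrac12+it)\big|^2dt. \tag{A.7}$$

The second identity holds because $\tilde M_k$ converges in $L_2$ on the line, by Theorem 1, and this limit must agree with the pointwise one.

(a) Put $\Omega(z)=\sqrt2(1-2^{-z})\Omega_0(z)$. This function is outer, since $1-2^{-z}$ and its reciprocal are bounded on the half-plane. By fact 3, $\Omega(1)^2=1/(2\Pi)$. On the critical line,
$$|z-1|=|z|,\qquad|B(z)|=1,\qquad|1-2^{1-z}|=\sqrt2\,|1-2^{-z}|,$$
so $|\Omega(z)|=|\eta(z)/z|$ there.

The function $L_K(z)=z\tilde K(z)=-\int_0^\infty x^z\,dK(x)$ is analytic and bounded on the half-plane, and $L_K(1)=1/2$. By (A.7) and fact 1,

$$V_\infty=8\|\Omega L_K\|_{H^2}^2\ge8\,\Omega(1)^2L_K(1)^2=\frac1\Pi. \tag{A.8}$$

Every seed with positive efficiency can be rescaled to have $a=1$. Hence $e_0(K)\le\Pi$ for all seeds.

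For the reverse inequality, note that the indicator of $[-\tau,\tau]$ has $L(z)=\tau^z$. By fact 2, there are even step functions $K_j$, vanishing outside $[-1,1]$, such that

$$\Omega L_{K_j}\to\frac{\Omega(1)}{2z}\quad\text{in }H^2. \tag{A.9}$$

They can be taken real, because $\Omega(\bar z)=\overline{\Omega(z)}$.

They can also be taken smooth. Replace each indicator by a smooth even function that decreases from one to zero on $[\tau-\varepsilon,\tau]$. Its function $L$ is an average of $x^z$ over that interval. This average is bounded by one and tends to $\tau^z$ as $\varepsilon\downarrow0$. By dominated convergence, (A.9) is preserved if $\varepsilon$ is small enough for each $j$.

Evaluating (A.9) at $z=1$ gives $\int K_j=2L_{K_j}(1)\to1$. After division by their integrals, the $K_j$ satisfy Assumption 1 and have $a\le1$. By the identity in (A.8), their values of $V_\infty$ tend to $2\Omega(1)^2=1/\Pi$. Hence $\liminf e_0(K_j)\ge\Pi$.

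(b) Theorem 1, applied to each of the seeds just constructed, gives $\limsup V_k^{\min}\le1/\Pi$.

For the lower bound, let $z_1,\dots,z_N$ be any zeros of $D_k$ in the half-plane, repeated at most according to multiplicity. Dividing $D_k\tilde K$ by the factors $(z-z_j)/(z-1+\bar z_j)$ leaves it in $H^2$ with the same norm. By (A.7) and fact 1,
$$V_k^{\min}\ge\frac12D_k(1)^2\prod_{j\le N}\Big|\frac{z_j}{1-z_j}\Big|^2 .$$
By Hurwitz's theorem, every finite collection of zeros of $\eta$ in the half-plane is a limit of zeros of $D_k$. The zeros of $\eta$ there are those of $\zeta$, together with the points $1+2\pi ij/\log2$ for integers $j\ne0$. Since $D_k(1)\to2\log2$,
$$\liminf_{k\to\infty}V_k^{\min}\ge\frac{2\log^22}{\Pi}\prod_{j\ne0}\Big(1+\frac{\log^22}{4\pi^2j^2}\Big)=\frac{2\log^22}\Pi\Big(\frac{\sinh(\frac12\log2)}{\frac12\log2}\Big)^2=\frac1\Pi .$$

(c) Platt and Trudgian (2021) verified that every nontrivial zero with $|\operatorname{Im}\rho|\le Y=3\cdot10^{12}$ lies on the critical line. For a zero with $1/2<\operatorname{Re}\rho<1$,
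$$\log\Big|\frac\rho{1-\rho}\Big|^2=\log\Big(1+\frac{2\operatorname{Re}\rho-1}{|1-\rho|^2}\Big)\le\frac1{(\operatorname{Im}\rho)^2}.$$
Replacing $\rho$ by $1-\rho$ when $\operatorname{Im}\rho<0$ maps these zeros injectively into the zeros with ordinate above $Y$.

Let $N(T)$ count the zeros with ordinate in $(0,T]$. The explicit Riemann–von Mangoldt formula of Rosser (1941) implies that $N(T)\le T\log T/(2\pi)$ for $T\ge Y$. Therefore
$$1-\Pi\le-\log\Pi\le2\int_Y^\infty\frac{N(T)}{T^3}\,dT\le\frac{1+\log Y}{\pi Y}<4\cdot10^{-12}.\qquad∎$$
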